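# A multilevel Monte Carlo algorithm and matching query lower bounds for the heat equation on a periodic grid with rough coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The multilevel Monte Carlo method of Acebrón, Herrero and Monteiro computes one entry of $e^{-tL}u$ from random paths. When $L$ is a diffusion operator on a grid with $n$ points per side, each path makes of order $n^2$ jumps. We determine how far this can be reduced for periodic grids in dimension $d\ge2$, with $n$ a power of two and arbitrary conductances in $[1/\kappa,\kappa]$. The cost is the number of entries read, and the accuracy $\varepsilon$ is fixed as $n\to\infty$.

Up to powers of $\log\log n$, the optimal cost over all randomized adaptive algorithms is $(\log n)^k$, where $k$ is the integer part of $\log_2(\log\varepsilon/\log\rho)$ and $\rho=(\kappa-1)/(\kappa+1)$. This holds for all small $\varepsilon$ outside narrow windows around the jumps of $k$. For the effective diffusivity we locate the jumps exactly: each further factor of $\log n$ improves the attainable approximation ratio by one Newton step $x\mapsto(x+1/x)/2$.

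## 1. Introduction

The method of lines turns a linear parabolic equation into the action of a matrix exponential on a vector. Often the solution is wanted at a single point, and then it may be unnecessary to read the whole matrix. This matters most in heterogeneous media, where the mesh is dictated by the smallest feature of the coefficient and can be very fine even when moderate accuracy is enough.

Acebrón, Herrero and Monteiro [1], building on [2], compute a single entry by simulating a continuous-time Markov chain on the indices of the matrix. A multilevel treatment [9] of the time step gives them the cost $O(\varepsilon^{-2})$ for a fixed matrix. The constant depends on the mesh, because the chain jumps at a rate of order $n^2$. In their experiments with the three-dimensional heat equation, each halving of the mesh width multiplies the running time by about five.

Several other approaches are known. Heinrich [10] determined the randomized complexity of elliptic problems with fixed smooth coefficients. The grid-free method of [17] admits variable coefficients but uses their derivatives, and Mourrat [13] treats stationary random media. For arbitrary rough coefficients, solvers such as [15] have nearly linear cost and read the entire medium. Balazi, Deiml and Peterseim [4] obtain logarithmic dependence on the fine scale with a quantum computer. Classical query lower bounds are known for general sparse matrices [3, 12], but their hard instances are not uniformly elliptic grids.

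The first contribution of this paper is a classical algorithm for arbitrary uniformly elliptic conductances on a periodic grid. At fixed accuracy it reads about $(\log n)^k$ entries, for an explicit integer $k$. Its random paths descend through the spatial scales. Crude estimates of the local response serve as transition probabilities instead of weights, and this makes each doubling of the order of approximation cost only one factor of $\log n$.

The second contribution is a lower bound with the same exponent for all randomized adaptive algorithms. The bounds match outside narrow windows of accuracy for the exponential, and outside a discrete set of accuracies for the effective diffusivity. In particular, no method has cost $F(\varepsilon)(\log n)^C$ with $C$ independent of $\varepsilon$.

Several ingredients are borrowed. Analytic dependence on the conductivity, bounds from Taylor coefficients, and laminates are classical in the theory of composites [11], and our parametrization is that of Eyre and Milton [8]. Random dyadic grids come from [14], and randomized levels from [16]. The doubling identity is a form of Newton's method for tree expansions, as in [7]. The lower bound follows the view of Ben-David and Blais [5] that a partly explored subproblem acts as a noisy bit.

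Section 2 states the results and derives a multilevel representation. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds. We close with the questions that remain.

## 2. Mathematical description of the problem and of the multilevel representation

### 2.1. The problem and the results

Fix $d\ge2$, $\kappa>1$ and $t\in(0,1]$. Let $n=2^J$ and $\lambda=\log J$. On the grid $(n^{-1}\mathbb Z/\mathbb Z)^d$ put
$$D_if(x)=n\big(f(x+e_i/n)-f(x)\big),\qquad \nabla=(D_1,\dots,D_d).$$
The bilinear pairing $\langle\cdot,\cdot\rangle$ and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure. A medium is a field of diagonal matrices $a(x)$ with diagonal entries in $[1/\kappa,\kappa]$. Define
$$L=\nabla^*a\nabla,\qquad P_s=e^{-sL},\qquad \sigma(a)=\min_\chi\big\langle e_1+\nabla\chi,\ a(e_1+\nabla\chi)\big\rangle .$$
The number $\sigma(a)$ is the effective diffusivity, in the direction $e_1$, of the Markov chain generated by $-L$.

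A query at $x$ returns $a(x)$ and $u(x)$, so a row of $L$ costs $d+1$ queries. Algorithms may be randomized and adaptive, and must succeed with probability at least $2/3$ on every input. We study two worst-case query complexities:

- $N_{\exp}(n,\varepsilon)$, for approximating $(P_tu)(0)$ within $\varepsilon$ when $\|u\|_\infty\le1$;
- $N_\sigma(n,\varepsilon)$, for approximating $\log\sigma(a)$ within $\varepsilon$.

Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad r_k=\rho^{2^k},\qquad \kappa_k=\frac{1+r_k}{1-r_k}.$$
Then $\kappa_0=\kappa$ and $\kappa_{k+1}=(\kappa_k+1/\kappa_k)/2$.

All asymptotics are for $n\to\infty$ with the other parameters fixed, and $\widetilde O$ hides powers of $\lambda$. Constants, including these powers, may depend on the fixed parameters but never on $n$, $a$ or $u$.

**Theorem 1.** *There are $c,C>0$, depending only on $d,\kappa,t$, such that:*

*(a) if $k\ge0$ and $\varepsilon\ge C\,2^{k(1+d/2)}r_{k+1}$, then $N_{\exp}(n,\varepsilon)=\widetilde O(J^k)$;*

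*(b) if $k\ge1$ and $\varepsilon\le c\,r_k$, then $N_{\exp}(n,\varepsilon)=\Omega\big((J/\lambda^7)^k\big)$.*

Write $y=\log_2(\log\varepsilon/\log\rho)$. For small $\varepsilon$, the theorem gives $N_{\exp}=(\log n)^{\lfloor y\rfloor+o(1)}$ unless $y$ lies within $O(y2^{-y})$ of an integer.

**Theorem 2.** *(a) If $k\ge0$ and $\varepsilon>\log\kappa_{k+1}$, then $N_\sigma(n,\varepsilon)=\widetilde O(J^k)$.*

*(b) If $k\ge1$ and $\varepsilon<\log\kappa_k$, then $N_\sigma(n,\varepsilon)=\Omega\big((J/\lambda^7)^k\big)$.*

For example, $\kappa=10$ gives $\kappa_4\approx1.084$ and $\kappa_5\approx1.003$. An accuracy of one per cent then costs $(\log n)^{4+o(1)}$ queries in every dimension $d\ge2$.

We shall use the discrete Nash estimates of Stroock and Zheng [18]. After periodization they state that the density of $P_s$ and the solution satisfy
$$p_s(x,x')\le Cs^{-d/2}e^{-|x-x'|/(C\sqrt s)},\qquad |P_tu(x)-P_tu(x')|\le C\|u\|_\infty|x-x'|^\nu \tag{1}$$
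for $n^{-2}\le s\le1$. Here $C$ and $\nu\in(0,1]$ depend only on $d,\kappa,t$.

### 2.2. Series representation

Let $b=\rho^{-1}(a-1)(a+1)^{-1}$, so that $|b|\le1$, and put
$$a_\zeta=(1+\zeta b)(1-\zeta b)^{-1},\qquad B=1-a_\zeta,\qquad L_\zeta=\nabla^*a_\zeta\nabla .$$
Then $a_\rho=a$, and $\operatorname{Re}a_\zeta>0$ for $|\zeta|<1$. We write $X^{(m)}$ for the coefficient of $\zeta^m$ in $X$. Thus $B^{(0)}=0$ and $|B^{(m)}|\le2$.

Both problems will be reduced to the coefficients of the formal series
$$\Psi=\big\langle G,\ B(I-TB)^{-1}U\big\rangle. \tag{2}$$
Call $(T,G,U)$ *admissible* if it is independent of the input, $T$ is a Fourier multiplier on vector fields that is symmetric for the pairing, and
$$|\hat T|\le C,\qquad |\hat T(\xi+\eta)-\hat T(\xi)|\le C\frac{|\eta|}{|\xi|}\quad(\xi\ne0),\qquad \|G\|+\|\nabla G\|+\|U\|+\|\nabla U\|\le C .$$
For a frequency $\xi$, the symbol $|\xi|$ means its maximum-norm distance to $n\mathbb Z^d$.

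We need the multipliers $T_z=\nabla(z+L_0)^{-1}\nabla^*$ for fixed $z\notin(-\infty,0]$, and the orthogonal projection onto gradients, which corresponds to $z=0$. Their symbols are $qq^*/(z+|q|^2)$, where $q_i=n(e^{2\pi \mathrm i\xi_i/n}-1)$. This function of $q$ is bounded and has derivative $O(1/|q|)$. Since $q$ is Lipschitz in $\xi$ and $|q|\asymp|\xi|$, the conditions on $T$ hold.

### 2.3. The multilevel representation

Fix an integer $R$. Translate the dyadic partitions of the grid by a uniformly random grid vector. Keep generations $0$ and $J$, and those in a uniformly random residue class modulo $R$. The cubes that are kept form a tree of depth at most $J$, with at most $2^{dR}$ children per node.

Let $\Delta_v$ be the orthogonal projection onto fields that are supported in the cube $v$, constant on its children, and of mean zero. Let $\Delta_\emptyset$ project onto constants. Put
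$$T_v=\Delta_vT\Delta_v,\qquad \widetilde T=T_\emptyset+\sum_vT_v .$$
The projections are mutually orthogonal, so $\|\widetilde T\|\le\|T\|$.

**Lemma 3.** *For every fixed field $f$, we have $\mathbf E\|(T-\widetilde T)f\|^2\le CR^{-1}\|f\|^2$, with $C$ independent of $R$.*

*Proof.* The left side is a translation-invariant Hermitian form. It therefore suffices to take a plane wave $f$ of norm one and frequency $\xi$. The case $\xi=0$ is trivial. Otherwise let $2^r\le|\xi|<2^{r+1}$, and let $i\le r<i'$ be consecutive generations of those kept. Put
$$\theta=2^{i-r}\mathbf 1_{i>0}+2^{r-i'}\mathbf 1_{i'<J}.$$
Summing over the cubes of generation $i$, define $\Pi=\sum\Delta_v$ and $T'=\sum\mathbf 1_vT\mathbf 1_v$. Then $\widetilde T\Pi=\Pi T'\Pi$ and $\|T'\|\le\|T\|$.

Averaging a plane wave over cubes gives $\|f-\Pi f\|^2+\|Tf-\Pi Tf\|^2\le C\theta$. Hence $\|\widetilde Tf-Tf\|\le C\sqrt\theta+\|T'f-Tf\|$. Moreover,
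$$\|T'f-Tf\|^2\le\sum_v\|(T-\hat T(\xi))\mathbf 1_vf\|^2\le C\sum_\eta\min\Big(1,\frac{|\eta|^2}{|\xi|^2}\Big)\sum_v|\widehat{\mathbf 1_v}(\eta)|^2 .$$
The inner sum is a Fejér probability distribution in $\eta$. It gives mass at most $C2^i/y$ to $\{|\eta|>y\}$, and is concentrated at zero if $i=0$. The right side is therefore at most $C\theta$. Finally, $\mathbf E\theta\le R^{-1}\sum_j2^{-|j-r|}\le3/R$. ∎

The scales of $\widetilde T$ can be eliminated one at a time. Define $d\times d$ matrices of formal series by $Y_x=B(x)$ at the leaves and, at any other node,
$$A_v=(I-T_v\mathbf Y)^{-1}\mathbf 1,\qquad Y_v=\operatorname{avg}_w\,Y_wA_{vw}=\sum_{p\ge1}\operatorname{avg}\ \mathbf Y(T_v\mathbf Y)^{p-1}\mathbf 1. \tag{3}$$
Here $w$ ranges over the children of $v$, the operator $\mathbf Y$ multiplies by $Y_w$ on $w$, and $\mathbf 1$ is the constant identity matrix. We write $A_{vw}$ for the value of $A_v$ on $w$. By induction, every $Y_v$ is symmetric and has no constant term.

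**Lemma 4.** *Let $\mathbf Y_j$ multiply by $Y_v$ on each cube $v$ of depth $j$, and let $\widetilde T_j=T_\emptyset+\sum_{\operatorname{depth}(v)<j}T_v$. If $G$ and $U$ are constant on the cubes of depth $j_0$, then $\langle G,\mathbf Y_j(I-\widetilde T_j\mathbf Y_j)^{-1}U\rangle$ is the same for all $j\ge j_0$.*

*Proof.* Let $V=U+\widetilde T_j\mathbf Y_jV$. This field has a constant value $V_v$ on each cube $v$ of depth $j$. Put $V'=A_{vw}V_v$ on each child $w$ of $v$.

The mean of $\mathbf Y_{j+1}V'$ on $v$ is $Y_vV_v$. Thus $\langle G,\mathbf Y_{j+1}V'\rangle=\langle G,\mathbf Y_jV\rangle$ and $\widetilde T_j\mathbf Y_{j+1}V'=V-U$. Also $T_v\mathbf Y_{j+1}V'=V'-V$ on $v$. Adding gives $V'=U+\widetilde T_{j+1}\mathbf Y_{j+1}V'$, as required. ∎

At the depth of the leaves, this expression is (2) with $\widetilde T$ in place of $T$. The task is therefore to estimate the coefficients $Y_v^{(m)}$.

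## 3. The multilevel algorithm

The coefficient $Y_v^{(1)}$ is the mean of $B^{(1)}$ on $v$, so a single query samples it. For $m\ge2$ we express $Y_v^{(m)}$ through coefficients of degree at most $m/2$, which we call *low*. Define the local oscillation
$$\omega_v=\max_{k\le m}\ \max_w\big|Y_w^{(k)}-\operatorname{avg}_{w'}Y_{w'}^{(k)}\big| .$$

Let $m/2<k\le m$. Each product contributing to degree $k$ in (3) has at most one factor of degree above $m/2$. Put $\mathcal A_{vw}X=A_{vw}^{\mathsf T}XA_{vw}$. Grouping the products according to that factor, and using symmetry, gives
$$Y_v^{(k)}=\sum_{0\le l<k-m/2}\operatorname{avg}_w\,\mathcal A_{vw}^{(l)}Y_w^{(k-l)}+S_v^{(k)} .$$
The remainder $S_v^{(k)}$ collects the products whose factors are all low. Each of them has at least two factors.

Let $v=v_0,v_1,\dots,v_H$ be a uniformly random descending path to a leaf. Write $\mathcal A_j=\mathcal A_{v_jv_{j+1}}$ and $S_j=S_{v_j}$ for $j<H$, and $S_H=Y_{v_H}$. Since $\mathcal A^{(0)}$ is the identity, iteration yields
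$$Y_v^{(m)}=\sum_{\substack{r\ge0,\ l_i\ge1,\ k>m/2\\ l_1+\dots+l_r+k=m}}\ \mathbf E\sum_{j_1<\dots<j_r<j\le H}\mathcal A_{j_1}^{(l_1)}\cdots\mathcal A_{j_r}^{(l_r)}S_j^{(k)}. \tag{4}$$

A *local polynomial* at $v$ is a polynomial of bounded degree, with known bounded coefficients, in the entries of the low coefficients of the children of $v$. We distinguish two kinds of factors.

- A *linear factor* is a local polynomial $\xi_{vw}$ with $\operatorname{avg}_w\xi_{vw}=0$ and $|\xi_{vw}|\le C\omega_v$.
- A *quadratic factor* is a product $WFG$ of local polynomials with $|F|,|G|\le C\omega_v$.

The operator $T_v$ annihilates constants, and its range has mean zero. So, in each term of (3) with $p\ge2$, the first and last $\mathbf Y$ can be replaced by their deviations from the mean. The coefficients of $Y$ are bounded, by Lemma 5 below. Hence the entries of $S_v^{(k)}$ are sums of quadratic factors, and the entries of $A_{vw}^{(l)}$, for $1\le l<m/2$, are linear factors.

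It follows that each entry of (4) is a sum of boundedly many terms
$$\mathbf E\Big[\gamma\sum_{j_1<\dots<j_p}\eta^1_{j_1}\cdots\eta^p_{j_p}\Big]. \tag{5}$$
Each $\eta^i$ is a linear or a quadratic factor evaluated along the path. The multiplier $\gamma$ is either $1$ or an entry of a coefficient of $B(v_H)$.

Quadratic factors are summed by Algorithm 1. A *level-$\ell$ estimate* is the mean of enough fresh samples to have error at most $2^{-\ell}$, except with probability $e^{-\lambda^2}$. The *size test* for $(F,G)$ computes such estimates for $\ell=0,1,\dots$. It stops when either estimate exceeds $2^{1-\ell}$ in modulus, or when $\ell=\ell_*:=\lceil\log_4J\rceil$.

> **Algorithm 1.** Sampling $\sum_{j\le J}W_jF_jG_j$.
>
> 1. Independently for each $j$, draw $\ell\in\{0,\dots,\ell_*\}$ with probability $p_\ell\propto4^{-\ell}$. Run the size test for $(F_j,G_j)$ no further than level $\ell$.
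> 2. If the test stops exactly at $\ell$, put $Z_j=\hat W_j\hat F_j\hat G_j/p_\ell$, using a fresh sample of $W_j$ and fresh independent level-$\ell$ estimates of $F_j,G_j$. Otherwise put $Z_j=0$.
> 3. Return $\sum_jZ_j$ if its modulus is below a suitable power of $\lambda$, and zero otherwise.

Linear factors are handled by Algorithm 2. Using them as weights would call for about $J$ samples at each of the $J$ levels to control the variance. As transition probabilities they need only one sample each.

> **Algorithm 2.** Sampling $\mathbf E\big[g\prod_j(1+z\xi_j)\big]$, for real $\xi$ and small real $z$.
>
> 1. At the current node $v$, sample $\xi_{vw}$ once for each child $w$. Subtract the mean over the children, obtaining $\hat\xi_w$.
> 2. Move to $w$ with probability $(1+z\hat\xi_w)/\#\{\text{children}\}$. Repeat until a leaf is reached.
> 3. Return a fresh sample of the path functional $g$.

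## 4. Convergence and computational complexity of the multilevel algorithm

We first show that the total squared oscillation along a path is typically bounded, regardless of the number of levels.

**Lemma 5.** *For every node $v$ and every $k\le m$,*
$$|Y_v^{(k)}|\le C,\qquad \mathbf E\exp\Big(c\sum_{j<H}\omega_{v_j}^2\Big)\le2 .$$

*Proof.* Let $\omega_{v,k}$ be the oscillation restricted to degrees at most $k$, and put $\Sigma_k=\sum_j\omega_{v_j,k}^2$. We show by induction that $\mathbf E\Sigma_k\le C$ from every starting node. Ordering the indices and conditioning successively then gives $\mathbf E\Sigma_k^p\le p!\,C^p$, which implies the exponential bound.

For $k=0$ there is nothing to prove. In degree $k$, equation (3) reads $Y_v^{(k)}=\operatorname{avg}_wY_w^{(k)}+\delta_v$, where $\delta_v$ involves only lower degrees. Centering its first and last factors gives $|\delta_v|\le C\omega_{v,k-1}^2$. Hence $|Y_v^{(k)}|\le C$.

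The martingale $Y_{v_j}^{(k)}+\sum_{i<j}\delta_{v_i}$ is bounded in $L^2$, because $\mathbf E\Sigma_{k-1}^2\le C$. Its increments are the deviations of $Y_w^{(k)}$ from the mean over its siblings. Since the number of children is bounded, $\mathbf E\Sigma_k\le C$. ∎

We say that a family of numbers can be *sampled at cost $Q$* if, for every fixed $A$, there is a procedure with the following property. For any member $X$, it makes $\widetilde O(Q)$ queries in expectation and returns $\hat X$ with
$$|\hat X|\le\widetilde O(1)\ \text{ always},\qquad |\mathbf E\hat X-X|\le J^{-A}.$$
An error is *negligible* if it can be made $O(J^{-A})$ for any fixed $A$. Sampling at cost $Q$ is preserved by sums and products of boundedly many terms, using independent samples. It is also preserved by integration against a known measure of total variation $\widetilde O(1)$.

**Lemma 6.** *Suppose $W_j,F_j,G_j$ can be sampled at cost $Q$. Then Algorithm 1 makes $\widetilde O(JQ)$ queries in expectation and its output is $\widetilde O(1)$. Its bias is negligible whenever $\sum_j(|F_j|^2+|G_j|^2)\le C\lambda^2$.*

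*Proof.* Replace $W_j,F_j,G_j$ by the exact means of their samplers, which is a negligible change. By Hoeffding's inequality, a level-$\ell$ estimate needs $\widetilde O(4^\ell)$ samples. Each index therefore costs $\widetilde O(Q)$ in expectation. The probabilities that the size test stops at the various levels sum to one, so $\mathbf EZ_j=W_jF_jG_j$.

Put $\theta_j=\max(|F_j|,|G_j|)$. If all estimates are accurate and the test stops at $\ell$, then
$$\theta_j\le\widetilde O(2^{-\ell}),\qquad 4^{-\ell}\le\theta_j^2+1/J .$$
The first bound gives $|Z_j|\le\widetilde O(1)$ outside an event of negligible probability. The second gives $\mathbf P(Z_j\ne0)\le\theta_j^2+2/J$.

By independence and Chernoff's inequality, only $\widetilde O(1)$ of the $Z_j$ are nonzero, again outside an event of negligible probability. Since $|Z_j|\le\widetilde O(J)$ always, the truncation in step 3 changes the mean negligibly. ∎

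**Lemma 7.** *Let $\xi$ be a real linear factor that can be sampled at cost $Q$, and let $g$ be a path functional that can be sampled at cost $JQ$. For fixed $r$, the number*
$$\mathbf E\Big[g\sum_{j_1<\dots<j_r}\xi_{j_1}\cdots\xi_{j_r}\Big]$$
*can be sampled at cost $JQ$.*

*Proof.* This is the coefficient of $z^r$ in $h(z)=\mathbf E[g\prod_j(1+z\xi_j)]$. For complex $z$ we have $\operatorname{avg}_w|1+z\xi_{vw}|^2\le\exp(C|z|^2\omega_v^2)$. Hence
$$\mathbf E\prod_j|1+z\xi_j|^2e^{-C|z|^2\omega_{v_j}^2}\le1 .$$
The Cauchy–Schwarz inequality and Lemma 5 give $|h(z)|\le2\|g\|_\infty=\widetilde O(1)$ on a disc $|z|\le c_0$ of fixed radius.

Choose $z_0\le c_0/2$, with $1/z_0=\widetilde O(1)$, so that Algorithm 2 uses nonnegative probabilities for $z\in[-z_0,z_0]$. Averaged over the samples in step 1, its transition probabilities are $(1+z\xi_{vw})/\#\{\text{children}\}$, up to a negligible error. It therefore samples $h(z)$ at cost $JQ$.

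On $[-z_0,z_0]$, the function $h$ differs negligibly from its Taylor polynomial of degree $M=\lceil\lambda^2\rceil$. The $r$th coefficient of a polynomial of degree $M$ is a linear combination of its values at the $M+1$ Chebyshev nodes of this interval. By Markov's derivative inequality and the logarithmic bound on the Lebesgue constant, the absolute weights sum to $O((M^2/z_0)^r\log M)=\widetilde O(1)$. ∎

**Proposition 8.** *For fixed $m\ge1$, the entries of $Y_v^{(m)}$ can be sampled at cost $J^{\lfloor\log_2m\rfloor}$. For admissible $(T,G,U)$ and fixed $\eta>0$, the coefficient $\Psi^{(m)}$ can be computed within $\eta$, with probability at least $1-\eta$, using $\widetilde O(J^{\lfloor\log_2m\rfloor})$ queries.*

*Proof.* The first claim is clear for $m=1$. For $m\ge2$, induction shows that local polynomials can be sampled at cost $Q=J^{\lfloor\log_2m\rfloor-1}$. We must sample (5) at cost $JQ$.

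In (5), retain the condition that the indices of the linear factors are distinct. Then express each order constraint by
$$\mathbf 1_{j<j'}=\int_0^1e^{2\pi\mathrm i\theta(j'-j)}\sum_{q=1}^Je^{-2\pi\mathrm iq\theta}\,d\theta .$$
The sum under the integral has $L^1$ norm $O(\lambda)$. Absorb the phases into the factors, and split the linear factors into real and imaginary parts. It now suffices to sample
$$\mathbf E\Big[g\sum_{j_1,\dots,j_r\ \mathrm{distinct}}\xi^1_{j_1}\cdots\xi^r_{j_r}\Big], \tag{6}$$
where the $\xi^i$ are real linear factors, and $g$ is $\gamma$ times a product of boundedly many sums of quadratic factors.

Lemma 6 gives a sampler for $g$ of cost $JQ$, whose bias is negligible on paths with $\sum_j\omega_{v_j}^2\le\lambda^2$. The other paths have probability at most $2e^{-c\lambda^2}$ by Lemma 5, and all quantities in (6) are bounded by powers of $J$. We may therefore replace $g$ by the mean of its sampler.

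Finally, put $\xi=\sum_is_i\xi^i$, with independent uniform signs $s_i$. The sum in (6) is the average of $s_1\cdots s_r\sum_{j_1<\dots<j_r}\xi_{j_1}\cdots\xi_{j_r}$ over these signs. Lemma 7 completes the induction.

For the second claim, expand $\Psi^{(m)}$ into products and replace $T$ by $\widetilde T$ from left to right. Each difference $T-\widetilde T$ then acts on a nonrandom field. By Lemma 3, the expected change is $O(R^{-1/2})$.

Next replace $G$ and $U$ by their means on the cubes of depth $j_0$. By the Poincaré inequality, the change is $O(2^{-j_0})$. Choose $R$ and $j_0$ to be large constants. Lemma 4 expresses the result as a polynomial, with bounded coefficients, in boundedly many entries of the $Y_v^{(k)}$, $k\le m$. Averaging $\widetilde O(1)$ samples of each is enough. Aborting at a large multiple of the expected cost makes the bound hold in the worst case. ∎

Thus $\widetilde O(J^k)$ queries give all coefficients through degree $m=2^{k+1}-1$. Note that $\rho^{m+1}=r_{k+1}$.

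*Proof of Theorem 2(a).* Let $T$ be the projection onto gradients. For $|\zeta|<1$ there is a unique field $\Phi=e_1+\nabla\chi$ with $\nabla^*a_\zeta\Phi=0$, and it satisfies $\Phi=e_1+TB\Phi$. The function
$$\phi(\zeta)=\langle e_1,a_\zeta\Phi\rangle=\langle\bar\Phi,a_\zeta\Phi\rangle$$
is analytic and has real coefficients and positive real part, with $\phi(0)=1$. Let $\mathcal C$ be the compact class of all functions with these properties. We have $\phi(\rho)=\sigma(a)$, and $\phi=1-\Psi$ with $G=U=e_1$.

We recall an argument based on Schur's algorithm. Let $f\ne\tilde f$ be analytic on the unit disc, bounded by one, with real coefficients that agree through degree $m$. Then
$$|\operatorname{artanh}f(\rho)-\operatorname{artanh}\tilde f(\rho)|\le2\operatorname{artanh}\rho^{m+1}. \tag{7}$$
Indeed, $|f(0)|<1$ because $f\ne\tilde f$. The function $f_1=\zeta^{-1}(f-f(0))/(1-f(0)f)$ is bounded by one, and
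$$\operatorname{artanh}f(\rho)=\operatorname{artanh}f(0)+\operatorname{artanh}(\rho f_1(\rho)).$$
This proves (7) for $m=0$. For $m\ge1$, the functions $f_1\ne\tilde f_1$ agree through degree $m-1$. The map $s\mapsto\operatorname{artanh}(\rho\tanh s)$ has an even derivative that decreases with $|s|$. Among intervals of a given length, the centered one therefore has the longest image, and (7) follows by induction.

Apply (7) to $f=(\phi-1)/(\phi+1)$. If two members of $\mathcal C$ agree through degree $m=2^{k+1}-1$, their values of $\log\phi(\rho)$ differ by at most $2\log\kappa_{k+1}<2\varepsilon$. By compactness, there is $\eta>0$ such that these values still differ by less than $2\varepsilon$ when the coefficients agree only within $2\eta$.

Estimate the coefficients within $\eta$ by Proposition 8. Return the midpoint of the range of $\log\phi(\rho)$ over the members of $\mathcal C$ consistent with the estimates. ∎

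*Proof of Theorem 1(a).* We first show that, for each fixed $s>0$, we can use $\widetilde O(J^k)$ queries to find an operator $\hat P_s$ with
$$\|\hat P_s-P_s\|_{L^2\to L^2}\le 2r_{k+1}/(1-\rho), \tag{8}$$
with any fixed probability less than one.

Since $L_\zeta$ is accretive, $e^{-sL_\zeta}$ is a contraction for $|\zeta|<1$. Its Taylor coefficients have norm at most one, so truncation at degree $m=2^{k+1}-1$ has error at most $r_{k+1}/(1-\rho)$ at $\zeta=\rho$. Let $E_i$ average over the dyadic cubes of side $2^{-i}$. From $\|\nabla P_s\|\le Cs^{-1/2}$ we get $\|P_s-E_iP_sE_i\|\le C2^{-i}s^{-1/2}$.

It thus suffices to estimate, to a fixed accuracy, the coefficients of $\langle g,e^{-sL_\zeta}g'\rangle$ through degree $m$, for boundedly many indicators $g,g'$ of cubes. The constant coefficient is known. By the resolvent expansion, the others are the coefficients of
$$\frac1{2\pi\mathrm i}\int e^{sz}\big\langle\nabla(z+L_0)^{-1}g,\ B(I-T_zB)^{-1}\nabla(z+L_0)^{-1}g'\big\rangle\,dz,$$
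taken along the curve at distance one from $(-\infty,0]$. Each coefficient of the integrand, and its derivative in $z$, is at most $Ce^{s\operatorname{Re}z}(1+|z|)^C$. A quadrature rule independent of $n$ therefore suffices. Proposition 8 applies at each node, which proves (8).

We now pass to a single entry. In the rest of the proof, constants depend only on $d,\kappa,t$. Let $h\le C2^k$ be the least integer with $2^{-\nu h}\le r_{k+1}$. Let $g_0$ be the uniform probability density on the dyadic cube of side $2^{-h}$ containing $0$. For $0\le j\le h$, put
$$t_j=t\,\frac{4^j-1}{4^h-1},\qquad g_j=P_{t_j}g_0,\qquad \ell_j=2^{j-h}.$$
For large $n$, the estimates (1) give
$$0\le g_j\le\Gamma_j:=C\ell_j^{-d}e^{-|x|/(C\ell_j)},\qquad |\langle g_h,u\rangle-P_tu(0)|\le Cr_{k+1}.$$
Start from $\hat g_0=g_0$. With $s=t_{j+1}-t_j$, define $\hat g_{j+1}$ by clipping the real part of $\hat P_s\hat g_j$ to $[0,\Gamma_{j+1}]$. Then
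$$|\hat g_{j+1}-g_{j+1}|\le|P_s(\hat g_j-g_j)|+\min\big(\Gamma_{j+1},\,|(\hat P_s-P_s)\hat g_j|\big).$$
The operator $P_s$ contracts $L^1$. For the last term, use (8) and $\|\hat g_j\|\le C\ell_j^{-d/2}$ on a ball of radius $Ch\ell_j$, and use $\Gamma_{j+1}$ outside it. Its $L^1$ norm is at most $Ch^{d/2}r_{k+1}$.

Therefore $\|\hat g_h-g_h\|_1\le Ch^{1+d/2}r_{k+1}$. Since $\hat g_h\le C$, ordinary sampling of $u$ estimates $\langle\hat g_h,u\rangle$ within $r_{k+1}$ at a cost independent of $n$. ∎

## 5. Limits on the performance of any algorithm

Two materials in equal proportions give their arithmetic mean when laminated in parallel, and their harmonic mean when laminated in series. For the materials $\kappa_k^{\pm1}$ these means are $\kappa_{k+1}^{\pm1}$. We hide the choice between the two arrangements by separating the materials gradually, over many scales, and then repeat the construction.

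### 5.1. The test media

Put $K=\lfloor J/\lambda^2\rfloor$. Fix a small $\tau>0$, and let $\psi(p)=(1-\tau)\tanh(p/\tau)$. We consider words with letters $(\alpha_j,\beta_j)\in\{\pm1\}^2$, and define laws $\mathcal M_k^\pm$ of random functions $\mathbf a$ on words of length $2kK$.

Under $\mathcal M_0^\pm$, the function is the constant $\kappa^{\pm1}$. For $k\ge1$ and $\theta\in[-1,1]$, proceed as follows.

1. Independently for each word $v$ of length less than $K$, draw standard Gaussians $X_{v,+},X_{v,-}$ with correlation $\theta$. For a word $x$ of length $K$, put
$$p_x=K^{-1/2}\sum_{j\le K}\alpha_jX_{x_{<j},\,\alpha_j\beta_j}.$$
2. A *cell* is a pair $y=(x,\beta')$ with $\beta'\in\{\pm1\}^K$. Write $p_y=p_x$. Given the Gaussians, draw independent functions $\mathbf a_y$ from the mixture of $\mathcal M_{k-1}^\pm$ with weights $(1\pm\psi(p_y))/2$.
3. At the concatenation of $x$, a word $(\alpha',\beta')$ of length $K$, and a word $z$, let $\mathbf a$ take the value $\mathbf a_{(x,\beta')}(z)$.

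Define $\mathcal M_k^+$ by $\theta=-1$ and $\mathcal M_k^-$ by $\theta=1$. The $j$th increment of $p_x$ is $K^{-1/2}X_{x_{<j},+}$ times $\beta_j$ in the first case, and times $\alpha_j$ in the second.

To place a function of the final stage $k$ on the grid, put $M=\lfloor J/(2kK)\rfloor\asymp\lambda^2$. Assign to each grid point the word whose letters $\alpha_j,\beta_j$ encode, as signs, the binary digits number $jM$ of its first two coordinates. Let $a=\operatorname{diag}(\mathbf a,1,\dots,1)$, and let $u=\cos2\pi x_1$.

Starting from $\sigma_0^\pm=\kappa^{\pm1}$, and with $Z$ a standard Gaussian, define
$$c_k(p)=\tfrac{1+\psi(p)}2\,\sigma_{k-1}^++\tfrac{1-\psi(p)}2\,\sigma_{k-1}^-,\qquad \sigma_k^+=\mathbf E\,c_k(Z),\qquad \sigma_k^-=\frac1{\mathbf E[1/c_k(Z)]}.$$
By dominated convergence and induction,
$$\sigma_k^\pm\to\kappa_k^{\pm1}\qquad(\tau\to0). \tag{9}$$

**Lemma 9.** *Under $\mathcal M_k^\pm$, we have $\sigma(a)\to\sigma_k^\pm$ and $P_tu(0)\to\exp(-4\pi^2t\sigma_k^\pm)$ in probability as $n\to\infty$.*

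*Proof.* Write $\sigma=\sigma_k^\pm$. Let $\mathcal V_1$ consist of the sums $\sum_jg_j\alpha_j$ in which $g_j$ depends only on letters before the $j$th. Define $\mathcal V_2$ in the same way with $\beta_j$. We first construct a random function $0\le\Phi\le C$ such that
$$\operatorname{dist}(\Phi-1,\mathcal V_1)+\operatorname{dist}(\mathbf a\Phi-\sigma,\mathcal V_2)\to0 \tag{10}$$
in mean square. Distances are in $L^2$ of the uniform measure on words.

At stage zero take $\Phi=1$. At stage $k$, let $\sigma_y\in\{\sigma_{k-1}^\pm\}$ and $\Phi_y$ be the value and the function associated with cell $y$. Put $\Phi=F_x\Phi_y$, where $F_x=1$ under $\mathcal M_k^+$ and $F_x=\sigma/c_k(p_x)$ under $\mathcal M_k^-$. Then
$$\Phi-1=F_x(\Phi_y-1)+(F_x-1),$$
$$\mathbf a\Phi-\sigma=F_x(\mathbf a_y\Phi_y-\sigma_y)+F_x(\sigma_y-c_k(p_x))+(F_xc_k(p_x)-\sigma).$$
The first term in each line is handled by induction. The middle term in the second line belongs to $\mathcal V_2$ once its mean over $\beta'$ is subtracted, and that mean has second moment $O(2^{-K})$.

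Of the two final terms, one vanishes. The other has the form $\varphi(p_x)-\mathbf E\varphi(Z)$, where $\varphi$ is smooth with bounded derivatives. For each fixed $x$, the partial sums of $p_x$ are a Brownian motion at times $j/K$. Itô's formula writes this term as a stochastic integral, whose left Riemann sums converge in $L^2$. As functions of $x$, these sums lie in $\mathcal V_1$ when $\theta=1$ and in $\mathcal V_2$ when $\theta=-1$. This proves (10).

Now work on the grid, with all $o(1)$ terms understood in probability. Write $\Phi=1+e+o(1)$ and $\mathbf a\Phi=\sigma+f+o(1)$ in $L^2$, where $e\in\mathcal V_1$ and $f\in\mathcal V_2$ have bounded norms.

A coefficient $g_j$ is constant on dyadic cubes of side $2^{-(j-1)M}$. Its part with frequencies $|\xi|>2^{(j-1/2)M}$ therefore has norm at most $C2^{-M/4}\|g_j\|$. The frequencies of $\alpha_j$ are odd multiples of $2^{jM-1}e_1$.

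Let $h$ be either $1$ or $D_1u$. Up to an error $O(K2^{-M/4})=o(1)$, the spectrum of $he$ lies in the cone $|\xi_1|\ge c2^{M/2}(1+|\xi_2|)$. The same holds for $hf$ with the two coordinates exchanged. Neither function depends on any other coordinate. Inverting $D_1$ on the first cone gives a function $\chi$, and comparing the symbols of $D_1$ and $D_2$ on the two cones gives
$$\|\chi\|+\|\nabla\chi-he\,e_1\|=o(1),\qquad |\langle hf,D_1\varphi\rangle|\le o(1)\|\nabla\varphi\|\quad\text{for all }\varphi. \tag{11}$$

Take $h=1$, and let $e_1+\nabla\chi_*$ be the minimizing field for $\sigma(a)$. Since $f$ has mean zero, (11) yields
$$\sigma(a)=\langle e_1+\nabla\chi_*,\ a(e_1+\nabla\chi)\rangle=\langle e_1+\nabla\chi_*,\ (\sigma+f)e_1\rangle+o(1)=\sigma+o(1).$$

Next take $h=D_1u$ and $w=u+\chi$. Then $a\nabla w=h(\sigma+f)e_1+o(1)$. Also $D_1^*D_1u=\Lambda_nu$, with $\Lambda_n\to4\pi^2$. By (11),
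$$\|(1+L)^{-1/2}(L-\sigma\Lambda_n)w\|=o(1).$$
For $s\ge0$ and bounded $s_0\ge0$ we have $|e^{-ts}-e^{-ts_0}|\le C|s-s_0|(1+s)^{-1/2}$. The spectral theorem thus gives $\|P_tu-e^{-4\pi^2t\sigma}u\|=o(1)$. The Hölder bound in (1) turns this into convergence at $0$. ∎

### 5.2. The information gained from a query

Consider a deterministic decision tree that queries $\mathbf a$. For a transcript, let $P^\pm$ be the probabilities of its answers under $\mathcal M_k^\pm$, and let $N$ be its length. Its posterior bias is $\mu=(P^+-P^-)/(P^++P^-)$. A bar will indicate the equal mixture of the two laws.

**Lemma 10.** *Fix $k_*$ and $\tau$. For large $n$, every $k\le k_*$, and every decision tree of depth at most $K^{k_*}$,*
$$\bar{\mathbf E}\mu^2\le\iota_k\,\bar{\mathbf E}N,\qquad\text{where }\ \iota_k=(C\lambda^5/K)^k .$$

*Proof.* For $k=0$ we have $\mu^2\le N$. Assume the result for $k-1$, and write $\iota=\iota_{k-1}$. We may suppose that the tree makes at least one query.

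*Step 1: likelihoods and stopping.* Let $N_y$ count the queries in cell $y$. Let $\mu_y$ and $\bar P_y$ be the posterior bias and the mixture probability of their answers, both computed for stage $k-1$. At parameter $\theta$, the transcript has probability
$$P_\theta=\Big(\prod_y\bar P_y\Big)\mathcal Z(\theta),\qquad \mathcal Z(\theta)=\mathbf G_\theta\,e^H,\qquad H=\sum_y\log(1+\mu_y\psi(p_y)).$$
Here $\mathbf G_\theta$ integrates over the Gaussians with the transcript fixed. We write $\mathbf E_\theta$ for the joint expectation over the Gaussians and the transcript.

If $\delta\mu_y$ is the change of $\mu_y$ at a query, define
$$q_y=\mu_y^2+\iota N_y+\sum_{\text{queries in }y}\Big((\delta\mu_y)^2+\bar{\mathbf E}\big[(\delta\mu_y)^2\mid\text{earlier answers in }y\big]\Big),$$
using the mixture of stage $k-1$. Put $q(S)=\sum_{y\in S}q_y$, and let $q$ be the sum over all cells.

Fix the Gaussians and all cells except $y$. The algorithm becomes a decision tree for $\mathbf a_y$, whose law has density between $\tau$ and $2$ relative to the equal mixture. Under that mixture $\mu_y$ is a martingale starting at zero, so induction gives $\bar{\mathbf E}q_y\le4\iota\bar{\mathbf E}N_y$. Summing over the cells gives $\mathbf E_\theta q\le C\iota\,\mathbf E_\theta N$ for any tree of the permitted depth.

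Stop the tree as soon as $q>K$ or $\max_\theta P_\theta>4\min_\theta P_\theta$. Until Step 4 we use the stopped tree, although $\bar{\mathbf E}N$ still refers to the original one. A query changes $q$ by at most a constant, and it is made only when the likelihoods are within a factor of four. Hence
$$q\le2K,\qquad \mathbf E_\theta q\le C\iota\,\bar{\mathbf E}N. \tag{12}$$

*Step 2: derivatives of $H$.* For a Gaussian coordinate $i=(v,\pm)$, let $S_i$ be the set of cells whose $p_y$ involves $X_i$. Each cell lies in $K$ such sets, and $\partial_ip_y=\pm K^{-1/2}$ on $S_i$. Subscripts on $H$ denote partial derivatives. We claim that, outside an event of negligible probability, all $i,j$ satisfy
$$|H_i|\le\lambda\sqrt{q(S_i)/K},\qquad |H_{ij}|\le\frac CK\Big(\lambda\sqrt{q(S_i\cap S_j)}+q(S_i\cap S_j)\Big). \tag{13}$$

Condition on the Gaussians. The next answer in cell $y$ has density $(1+\mu_y'\psi(p_y))/(1+\mu_y\psi(p_y))$ relative to its law under the equal mixture, where $\mu_y'$ is the updated bias. Consequently $\mu_y/(1+\mu_y\psi(p_y))$ is a martingale, with increments at most $C|\delta\mu_y|$. For $r=1,2$, the sums
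$$W=\sum_{y\in S}\pm\frac{\mu_y\,\psi^{(r)}(p_y)}{1+\mu_y\psi(p_y)},$$
with $\psi^{(r)}$ the $r$th derivative, are thus martingales. Their realized and predictable quadratic variations satisfy $[W]+\langle W\rangle\le Cq(S)$.

The quantity $\sqrt KH_i$ is such a sum with $S=S_i$. So is $KH_{ij}$ with $S=S_i\cap S_j$, apart from a term bounded by $C\sum_S\mu_y^2\le Cq(S)$.

For real $s$, the process $\exp\big(sW-\tfrac{s^2}2([W]+\langle W\rangle)\big)$ is a supermartingale [6]. Once $S$ has been queried, $\iota\le q(S)\le2K$. Split this range into $O(\lambda)$ dyadic intervals and optimize $s$ in each. This gives
$$\mathbf P\big(|W|>\lambda\sqrt{q(S)}\big)\le C\lambda e^{-c\lambda^2},$$
conditionally on the history before the first query in $S$. In any run, at most $K^{k_*+2}$ pairs $(i,j)$ have a query in $S_i\cap S_j$. A union bound proves (13).

*Step 3: Fisher information.* Fix a final transcript and $|\theta|<1$. For each $v$, call $l=l(v)$ the coordinate among $(v,\pm)$ whose set received fewer queries, breaking ties arbitrarily. Call the other one $h=h(v)$. Entering a set $S_{l(v)}$ at least halves the number of queries below the current prefix. A queried cell thus belongs to $O(\lambda)$ of these sets, and
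$$\sum_vq(S_{l(v)})\le C\lambda q,\qquad \sum_vq(S_{h(v)})\le Kq. \tag{14}$$

Put $\gamma=(1-\theta^2)^{-1}$ and $z_v=\gamma(X_h-\theta X_l)$. Primes on $h,l$ refer to a second word $v'$. Gaussian interpolation and integration by parts give
$$\frac d{d\theta}\mathbf G_\theta F=\sum_v\mathbf G_\theta\,\partial_h\partial_lF,\qquad \mathbf G_\theta\,\partial_hF=\mathbf G_\theta\,z_vF,\qquad \mathbf G_\theta\,\partial_h\partial_{h'}F=\mathbf G_\theta(z_vz_{v'}-\gamma\delta_{vv'})F .$$
We have $\partial_l\partial_{l'}e^H=(H_lH_{l'}+H_{ll'})e^H$. In computing $\mathcal Z''$, integrate by parts in the first term and differentiate the second directly. The function $H_{ll'}$ involves only cells in $S_l\cap S_{l'}$, so it does not depend on $X_h$ or $X_{h'}$. With $V=\sum_vz_vH_l$, we obtain
$$\mathcal Z'=\mathbf G_\theta[Ve^H],\qquad \mathcal Z''=\mathbf G_\theta[(V^2-\Xi)e^H],$$
where
$$\Xi=\gamma\sum_vH_l^2-\sum_{v,v'}H_{ll'}\,(H_hH_{h'}+H_{hh'}).$$
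By Cauchy–Schwarz, $(\mathcal Z')^2/\mathcal Z\le\mathcal Z''+\mathbf G_\theta[\Xi e^H]$. This holds for each transcript separately, which is why $h$ and $l$ may be chosen after the queries have been made. Multiply by $\prod_y\bar P_y$ and sum over the transcripts. Since $\sum P_\theta''=0$,
$$\mathcal I(\theta):=\sum\frac{(P_\theta')^2}{P_\theta}\le\mathbf E_\theta\,\Xi .$$

Suppose (13) holds. By (14), the first sum in $\Xi$ contributes at most $C\gamma\lambda^3q/K$. A nonzero term of the second sum requires a queried cell in $S_l\cap S_{l'}$. By symmetry we may take $v$ to be a prefix of $v'$, possibly equal to it, so that $S_{l'}\subseteq S_l$. For each $v'$ there are $O(\lambda)$ such $v$.

Since $q\le2K$, the bounds (13) give $|H_hH_{h'}+H_{hh'}|\le C\lambda^2\sqrt{q(S_{h'})/K}$. The modulus of the second sum is therefore at most
$$C\lambda^3\sum_{v'}\Big(\lambda K^{-3/2}\sqrt{q(S_{l'})\,q(S_{h'})}+K^{-1}q(S_{l'})\Big)\le C\lambda^5q/K,$$
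by Cauchy–Schwarz and (14).

When (13) fails, we still have $|\Xi|\le\gamma K^{O(1)}$, so that event contributes only $\gamma$ times a negligible amount. Using (12), we conclude that
$$\mathcal I(\theta)\le\frac{C\lambda^5\iota}{K(1-\theta^2)}\,\bar{\mathbf E}N .$$

*Step 4: removal of the stopping rule.* For a leaf of the stopped tree, put $\mathrm{osc}=\max_\theta\sqrt{P_\theta}-\min_\theta\sqrt{P_\theta}$. Cauchy–Schwarz gives
$$\sum\mathrm{osc}^2\le\frac\pi4\int_{-1}^1\sqrt{1-\theta^2}\ \mathcal I(\theta)\,d\theta\le\frac{C\lambda^5\iota}K\,\bar{\mathbf E}N .$$
We bound the contributions to $\bar{\mathbf E}\mu^2$ in the original tree as follows.

- A leaf of the stopped tree that is also an original leaf contributes at most $(\sqrt{P^+}-\sqrt{P^-})^2\le\mathrm{osc}^2$.
- The continuations of a leaf stopped by the likelihood condition contribute at most $\max_\theta P_\theta\le4\,\mathrm{osc}^2$.
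- The leaves stopped by $q>K$ have total probability at most $C\iota\,\bar{\mathbf E}N/K$, by (12).

Adding these bounds completes the induction. ∎

*Proof of Theorems 1(b) and 2(b).* If $\varepsilon<\log\kappa_k$, use (9) to choose $\tau$ with $\log(\sigma_k^+/\sigma_k^-)>2\varepsilon$. For the exponential, note that
$$e^{-4\pi^2t/\kappa_k}-e^{-4\pi^2t\kappa_k}\ge16\pi^2t\,e^{-4\pi^2t\kappa}\,r_k .$$
So, if $\varepsilon\le cr_k$ with $c$ small, we can choose $\tau$ such that the two limits of $P_tu(0)$ differ by more than $2\varepsilon$.

In either case, Lemma 9 shows that a successful algorithm identifies the sign in $\mathcal M_k^\pm$ with probability at least $3/5$ under the equal mixture, for large $n$. Fix its random choices so that this remains true. The resulting tree has $\bar{\mathbf E}|\mu|\ge1/5$. Either its depth exceeds $K^k$, or Lemma 10 gives
$$\bar{\mathbf E}N\ge\frac1{25\,\iota_k}=\Omega\big((J/\lambda^7)^k\big).\qquad∎$$

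## 6. Conclusion

For uniformly elliptic media on a periodic grid, and at fixed accuracy, the $n^2$ matrix accesses made by a path of the method in [1] can be replaced by a total that is a power of $\log n$. That power must grow with the accuracy, and it grows in integer steps, each of which roughly doubles the number of attainable digits. For the effective diffusivity, the best limiting approximation ratio with $(\log n)^\gamma$ queries is exactly $\kappa_{k+1}$ for every $\gamma\in(k,k+1)$.

These results concern queries in the limit of a fine mesh. We have not analyzed the arithmetic cost or the dependence of the constants on $\varepsilon$, and we make no claim of a practical speedup. It remains to determine the exponent inside the windows of Theorem 1 and at the thresholds of Theorem 2, and to treat bounded domains and convection.
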